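# When Two Accurate Scores Form a Collider: The Exact Bias of Same-Sample Spectral Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-score methods adjust for a prediction of treatment and a prediction of outcome. COMPACT (Strobl, 2026) obtains both by ridge regression on many proxies, keeps only their span, and adjusts for that span in the sample used to learn it. Its theory assumes two linearly independent latent coordinates. We ask what it estimates when there is a single confounder. Both scores can then converge at the parametric rate, and either one gives a consistent estimate, yet adjusting for both is inconsistent. Their span contains a function of the treatment and outcome errors, which acts as a collider. We derive the exact asymptotic bias for general linear learners and, uniformly along the ridge path, for COMPACT. Its cross-validation rule selects the worst available penalty, and no penalty gives consistency when proxies outnumber observations. No downstream method that uses only the span can remove the bias, because its input is contiguous to that of a two-confounder model with a different effect. Cross-fitting with $K$ folds reduces the bias to order $K/n$. This order is sharp, so leave-one-out scores can also be inconsistent.

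## 1. Introduction

Investigators with many baseline variables often compress them into a treatment score and an outcome score, and then adjust for both (Hansen, 2008; Leacy & Stuart, 2014). COMPACT develops this idea for noisy proxies of a latent baseline state (Strobl, 2026). It retains the plane spanned by two ridge predictions and discards their calibration, since a change of basis does not affect regression adjustment. The same observations are used to learn the plane and to estimate the effect.

The existing guarantees require the latent plane to have dimension two. In the simplest confounded study it has dimension one: a single state, such as disease severity, drives both treatment and outcome. COMPACT still returns two scores, because two estimated directions are almost surely linearly independent. One might expect the redundant score to cost a degree of freedom and nothing more.

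We show that it can create more bias than the confounder did. Suppose $T=aC+u$ and $Y=\tau T+bC+\varepsilon$, and let the matrix $H$ map responses to fitted values. The span of $HT$ and $HY$ contains
$$
aH(Y-\tau T)-bHT=H(a\varepsilon-bu).
$$
An accurate learner makes this vector short, but a span does not record length. If the vector remains correlated with $a\varepsilon-bu$, adjusting for it conditions on a common effect of the two errors.

We establish four results.

(a) For general linear learners, we derive the exact bias and its worst case. Consistency depends on the effective rank of the learner, which is not controlled by its accuracy (Section 4).

(b) For COMPACT with proportionally many proxies, we obtain the limit in closed form, uniformly in the penalty. We also determine which penalty its cross-validation selects (Section 5).

(c) We prove that no estimator based on treatment, outcome and the learned span is consistent under both one and two confounders (Section 6.1).

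(d) We give a cross-fitting guarantee for arbitrary learners with no rank condition, and show that its dependence on the number of folds is sharp (Section 6.2).

Supplementary Materials S1 discuss related work.

## 2. Motivating Example

Let $C,u,\varepsilon,\xi_1,\ldots,\xi_p$ be independent standard Gaussian variables, and set
$$
T=C/2+u,\qquad Y=C/2+\varepsilon,\qquad X_j=C+\xi_j,\qquad p=3n .
$$
Treatment has no effect, and the proxies determine $C$ almost exactly. With ridge penalty $\eta=n^{1/2}$, both scores have root mean squared error $O_p(n^{-1/2})$. The table lists probability limits of the estimated effect, calculated from the theorems below.

| Adjustment | Limit |
|---|---|
| None | 0.20 |
| Treatment score alone, $\eta=n^{1/2}$ | 0 |
| Outcome score alone, $\eta=n^{1/2}$ | 0 |
| Both scores, $\eta=n^{1/2}$ | 0.60 |
| Both scores, cross-validated on a grid ending at $\eta=10$ | 0.54 |
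| Both scores, infimum over all penalties | 0.25 |
| Both scores, leave-one-out, $\eta=\infty$ | 0.18 |
| Both scores, five-fold cross-fitting, $\eta=\infty$ | 0 |

Each score removes all of the confounding. Used together on the sample that produced them, they do worse than no adjustment at every penalty.

## 3. Setup and notation

### 3.1. Observed data and causal target

We observe independent units $(Y_i,T_i,X_i)$, $i=1,\ldots,n$, with $X_i\in\mathbb R^p$. Each unit also has a latent state $C_i\in\mathbb R^d$. We call $(C_i,X_i)$ the baseline variables and assume
$$
T_i=f_i+u_i,\qquad Y_i(t)=\tau t+g_i+\varepsilon_i,\qquad Y_i=Y_i(T_i). \tag{1}
$$
Here $f_i,g_i$ are functions of the baseline variables and $\mathbb E(\varepsilon_i\mid C_i,X_i,T_i)=0$. The target is the constant effect $\tau$. Variables have mean zero, and units are chosen so that $u_i$ and $\varepsilon_i$ have variance one.

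Symbols without the subscript $i$ denote arrays stacked over units. Define the $n\times2$ matrices
$$
F=(f,g),\qquad \mathcal E=(u,\varepsilon),\qquad W=(T,\,Y-\tau T)=F+\mathcal E .
$$
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Stochastic orders of arrays refer to $\|\cdot\|$.

### 3.2. Two-score adjustment

A linear learner is an $n\times n$ matrix $H$ determined by $X$. Let $P$ be the orthogonal projection onto the span of $HT$ and $HY$, which is also the column space of $S=HW$. The estimator $\widehat\tau$ is the coefficient of $T$ in the regression of $Y$ on $T$ and this span. Thus
$$
\widehat\tau-\tau=R_{12}/R_{11},\qquad R=n^{-1}W^\top(I-P)W. \tag{2}
$$
By Section 5.1 of Strobl (2026), the COMPACT score space corresponds to
$$
H_\eta=XX^\top(XX^\top+n\eta I)^{-1}.
$$
We then write $P_\eta$ and $\widehat\tau_\eta$.

The biases below are values of a single function. For a positive semidefinite $2\times2$ matrix $\Sigma$, $0\le\rho<1$ and $m>0$, define
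$$
\mathcal B(\rho,m,\Sigma)=\frac{\rho\,\Sigma_{12}}{\Sigma_{11}+(1-\rho)(\Sigma_{22}+m)+\det(\Sigma)/m}. \tag{3}
$$
Direct inversion shows that this is the ratio of the $(1,2)$ and $(1,1)$ entries of $I-\rho m(\Sigma+mI)^{-1}$.

### 3.3. High-dimensional proxy variables

**Assumption 1.**

(a) **Latent model.** The triples $(C_i,T_i,Y_i)$ are identically distributed with a law that does not depend on $n$. In (1), $f_i=a^\top C_i$ and $g_i=b^\top C_i$, and $(C_i,u_i,\varepsilon_i)$ has identity covariance.

(b) **Proxy model.** $X_i=\Lambda C_i+\xi_i$, where $\xi_i\sim N(0,I_p)$ is independent of $(C_i,T_i,Y_i)$.

(c) **Many informative proxies.** $p/n\to\kappa\in(0,\infty)$ and $s=\lambda_{\min}(\Lambda^\top\Lambda)\to\infty$.

**Remark.** Part (a) only makes $a^\top C_i$ the linear projection of $T_i$ on $C_i$, so it permits a centered binary treatment. Part (c) says that the proxies determine the latent state in the limit. The biases below therefore do not arise from a lack of proxy information.

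## 4. Exact Bias for Linear Learners

We first allow arbitrary baseline variables and condition on them. Define
$$
m_H=\frac{\|H\|_{\mathrm F}^2}{n},\qquad \rho_H=\frac{(\operatorname{tr}H)^2}{n\|H\|_{\mathrm F}^2},\qquad \Sigma_H=\frac{(HF)^\top HF}{n}.
$$
The quantity $m_H$ is the average variance of the fitted treatment values, and $n\rho_H$ is an effective rank of $H$.

**Assumption 2.**

(a) **Errors.** Given the baseline variables, the rows of $\mathcal E$ are independent, with mean zero, covariance $I_2$ and uniformly bounded fourth moments.

(b) **Consistent learner.** $m_H\to0$ and $\|(I-H)F\|=o(n^{1/2})$.

(c) **Nondegeneracy.** $\|H\|/\|H\|_{\mathrm F}\to0$ and $\limsup\rho_H<1$.

**Theorem 1.** *Under Assumption 2,*
$$
\widehat\tau-\tau=\mathcal B(\rho_H,m_H,\Sigma_H)+o_p(1),
\qquad
|\widehat\tau-\tau|\le\frac{\rho_H}{2(1-\rho_H)^{1/2}}+o_p(1).
$$
*If $g=cf$ for a bounded scalar $c$, and $\liminf\|f\|^2/n>0$, then*
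$$
\widehat\tau-\tau=\frac{\rho_H\,c}{1+(1-\rho_H)c^2}+o_p(1).
$$
*This attains the upper bound at $c=(1-\rho_H)^{-1/2}$.*

**Remark.** All proofs appear in Supplementary Materials S2. Suppose the learner can estimate some nonvanishing $f$. Then two-score adjustment is consistent for every pair that it can estimate if and only if $\rho_H\to0$. A projection of rank $k=o(n)$ has $\rho_H=k/n$ and is safe. A learner that retains a small fraction of each of order $n$ noise directions is unsafe, because rescaling $H$ does not change $\rho_H$. The term $\det(\Sigma_H)/m_H$ shows that exact collinearity is not needed. It is enough that the angle between the two signals be no larger in order than the standard error of the scores.

## 5. COMPACT Along the Ridge Path

### 5.1. The limit at every penalty

For $\eta>0$, let $z_\eta$ be the positive root of $z=\eta+\kappa z/(1+z)$. Define $\delta_\eta,\rho_\eta,m_\eta$ by
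$$
\delta_\eta=\frac{\kappa}{(1+z_\eta)^2},\qquad
\frac{\rho_\eta}{1-\rho_\eta}=\frac{z_\eta^2\,\delta_\eta}{1-\delta_\eta},\qquad
m_\eta=\frac{\delta_\eta}{1-\rho_\eta}. \tag{4}
$$
The limits as $\eta\to\infty$ are $\delta_\infty=0$ and $\rho_\infty=\kappa/(1+\kappa)$. Let $\Sigma=(a,b)^\top(a,b)$.

**Theorem 2.** *Suppose Assumption 1 holds with $\kappa\ne1$. For every finite $\bar\eta$,*
$$
\sup_{0<\eta\le\bar\eta}\big|\widehat\tau_\eta-\tau-\mathcal B(\rho_\eta,m_\eta,\Sigma)\big|\overset{p}{\longrightarrow}0 .
$$
*If $d=1$ and $a\neq0$, the supremum may be taken over all $\eta>0$. For $\kappa=1$, both statements hold with $\eta$ bounded away from zero.*

**Corollary 1.** *Let $d=1$ and $ab\ne0$. The limiting bias is*
$$
\frac{\rho_\eta\,ab}{a^2+(1-\rho_\eta)b^2+\delta_\eta}.
$$
*Its absolute value increases strictly with $\eta$, from*
$$
\frac{(\kappa-1)_+\,|ab|}{\kappa a^2+b^2+1}
\qquad\text{to}\qquad
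\frac{\kappa\,|ab|}{(1+\kappa)a^2+b^2}.
$$
*In particular, if $\kappa>1$, no data-dependent choice of $\eta$ gives a consistent estimator.*

**Remark.** The unadjusted bias is $ab/(1+a^2)$. Large penalties are therefore worse than no adjustment when $\kappa>a^2+b^2$, and all penalties are worse when $\kappa>2+a^2+b^2$. As $\kappa\to\infty$, the bias tends to $b/a$, which is the error made by using the confounder as an instrument.

These conclusions do not contradict the theorems of Strobl (2026). The consistency theorem there assumes a latent space of dimension two and a downstream estimator that is consistent for its out-of-sample target. Theorem 2 calculates the same-sample limit directly. At a fixed penalty, the bias is nonzero whenever $a^\top b\neq0$, but it is small when $\det(\Sigma)$ is much larger than $m_\eta$. The simulations in that paper draw $a$ and $b$ independently in 20 dimensions, so they are typically far from collinear.

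### 5.2. Cross-validation for the ridge penalty

COMPACT selects $\eta$ by maximizing the held-out criterion
$$
\{R^2(T\sim S)\}^{1/2}\,\{R^2(Y_{\mathrm{res}}\sim S_{\mathrm{res}})\}^{1/2}, \tag{5}
$$
where $R^2$ is the squared multiple correlation and "res" denotes residualization on $T$.

**Proposition 1.** *Suppose Assumption 1 holds with $a\ne0$ and $b\ne0$. Maximize the average of (5) over a fixed number of equal folds and a fixed finite grid of positive penalties. With probability tending to one, the largest penalty is selected.*

**Remark.** On a new unit, the noise in a score is independent of that unit's errors, so more shrinkage improves (5). On a training unit, the noise contains the unit's own errors. With one confounder, Corollary 1 shows that the selected penalty has the largest bias on the grid.

## 6. Limits and Remedies

The two sharpness results use the following special case.

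**Assumption 3.** Assumption 1 holds with $d=1$, $ab\ne0$ and Gaussian $(C_i,u_i,\varepsilon_i)$. Moreover, $p=\lfloor\kappa n\rfloor$ and $np/s^2\to\omega\in(0,\infty)$.

The last condition holds when every proxy has the same fixed reliability.

### 6.1. No downstream analysis of the span is consistent

One might try a more flexible downstream estimator, an analytic bias correction, or a test of whether the second score is spurious. The next theorem rules out all three if they depend on the scores only through their span. Two sequences of laws are *mutually contiguous* if the same sequences of events have probability tending to zero under both.

**Theorem 3.** *Suppose Assumption 3 holds. Let the penalty be either a constant $\eta>(1-\kappa/2)_+$ or a deterministic sequence $\eta_n\ge n^{1/2}$. In the second case, evaluate (4) at $\eta=\infty$. Set*
$$
\pi=\frac{\rho_\eta-\delta_\eta}{1-\delta_\eta}\in(0,1),\qquad
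\tau'=\tau+\frac{\pi\,ab}{a^2+(1-\pi)b^2}\ne\tau .
$$
*There is a Gaussian model with effect $\tau'$, two confounders, linearly independent coefficient vectors $a',b'$, and the same $p$ and $s$. It satisfies Assumption 1 after a change of units and has the following properties.*

(a) **Indistinguishable spans.** *The laws of $(T,Y,P)$ in the two models are mutually contiguous. Hence no function of $(T,Y,P)$ estimates the effect consistently in both.*

(b) **Informative calibration.** *If $\eta_n=n^{1/2}$, then in both models $HT$ and $HY$ estimate $\mathbb E(T\mid C)$ and $\mathbb E(Y\mid C)$ with root mean squared error $O_p(n^{-1/2})$. The slope of $Y-HY$ on $T-HT$ is root-$n$ consistent for the effect in both.*

**Remark.** The second model is of the kind for which COMPACT was designed. Any basis-invariant procedure that is consistent there converges to the wrong value in the first model. Part (b) shows that the information lost is the calibration of the scores. By Proposition 1, part (a) also covers cross-validation on a fixed grid whose largest value exceeds $1-\kappa/2$.

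Strobl (2026) includes treatment-by-score interactions in the downstream regression. Lemma 3 shows that they do not change the limit under Assumption 3.

### 6.2. Cross-fitting and the number of folds

Divide the units into $K\ge2$ equal folds. Predict $T_i$ and $Y_i$ from $X_i$ by any learners trained on the other folds. Let $\widehat f$ and $\widehat\ell$ be the pooled predictions, and let $\widehat\tau^{(K)}$ adjust for their span. Define
$$
r_f^2=n^{-1}\mathbb E\|\widehat f-f\|^2,\qquad
r_g^2=n^{-1}\mathbb E\|\widehat\ell-\tau\widehat f-g\|^2 .
$$

**Theorem 4.**

(a) **Validity without a rank condition.** *Suppose $(u_i,\varepsilon_i)$ has a fixed law with finite fourth moments, and has mean zero and bounded variance given the baseline variables. If $K=o(n)$ and $r_f,r_g\to0$, then*
$$
\widehat\tau^{(K)}-\tau=\frac{1+o_p(1)}{n}\sum_{i=1}^n u_i\varepsilon_i
+O_p\Big[\big\{r_f+(K/n)^{1/2}\big\}\big\{r_g+(K/n)^{1/2}\big\}\Big].
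$$

(b) **Sharpness.** *Suppose Assumption 3 holds. Use the infinite-penalty ridge scores*
$$
(\widehat f_i,\widehat\ell_i)=\frac{1}{s(n-n/K)}\sum_{j\notin\mathrm{fold}(i)}X_i^\top X_j\,(T_j,Y_j),
$$
*whose scalar factor does not affect the span. Then $r_f,r_g=O(n^{-1/2})$. If $K\to\infty$, then*
$$
\widehat\tau^{(K)}-\tau=\{1+o_p(1)\}\frac{\varrho\,ab}{a^2+(1-\varrho)b^2}+O_p(n^{-1/2}),
\qquad \varrho=\frac1{n/K+2+\omega}.
$$
*If also $K/n^{1/2}\to k<\infty$, then $n^{1/2}(\widehat\tau^{(K)}-\tau)$ converges in law to $N\{kab/(a^2+b^2),\,1\}$.*

**Remark.** For fixed $K$, part (a) gives centered normal inference under the product condition $r_fr_g=o(n^{-1/2})$, whatever the angle between the scores. Over all learners with errors $o(n^{-1/4})$, such inference is guaranteed exactly when $K=o(n^{1/2})$, and consistency exactly when $K=o(n)$. Leaving out a fold subtracts its contribution from the full-sample fit. Once the signal cancels between the two scores, this small correction can dominate the second score.

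## 7. Discussion

Accuracy of two learned scores does not justify adjusting for their span. When the population scores are collinear, the second direction consists of estimation error, and its dependence on each unit's own errors determines the bias. Adding proxies can therefore improve both scores while making the effect estimate worse.

The results support two remedies. One can keep the calibration and regress residuals on residuals, as in Theorem 3(b). Alternatively, one can cross-fit with few folds, which retains a two-dimensional representation for plotting.

The analysis has limitations. We assume a constant effect. Theorem 1 allows any design but needs homoskedastic errors, while Theorem 2 allows general errors but needs isotropic Gaussian proxy noise. We have not analyzed the full-procedure bootstrap or carried out a simulation study.

# Supplementary Materials

## S1. Related Work

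The closest work is Strobl (2026), from which we take the proxy model, the ridge span and criterion (5). Its bound on causal error is first order in the score error and requires a spectral gap. For constant effects, Theorem 4(a) gives a second-order remainder with no gap. Antonelli et al. (2018) study matching on two lasso scores in the Euclidean metric. That metric retains calibration, so Theorem 3 does not apply to it. Clivio et al. (2026) study valid scalar scores that interpolate between treatment and outcome scores, and Wu et al. (2026) study regression on estimated covariates.

Bias from reusing an observation is well known in instrumental variables (Bekker, 1994), stratification on predicted outcomes (Abadie et al., 2018) and series estimation (Newey & Robins, 2018). Leave-one-out fitting is a standard remedy (Angrist et al., 1999; Abadie et al., 2018). The bias studied here persists when the average leverage tends to zero and the signal is strong. It can also survive leave-one-out fitting. The observation that leave-one-out features can reveal the omitted response appears in Prokhorenkova et al. (2018).

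For orthogonal estimating equations, cross-fitting is standard (Chernozhukov et al., 2018). Stable learners need no splitting (Chen et al., 2022) and permit any number of folds in the pooled estimator (Velez, 2026). Velez also finds a threshold at $K\asymp n^{1/2}$, for a different estimator that averages fold-specific solutions. Our results show that the guarantees for pooled estimators do not extend to span adjustment.

Several tools are borrowed. The effective rank in Section 4 is of the form used by Bartlett et al. (2020). The estimator in Theorem 3(b) is that of Speckman (1988). The ridge integrals are standard (Dobriban & Wager, 2018). Lemma 2 adapts the classical averaging proof that a quasi-invariant measure is equivalent to Haar measure. To our knowledge, the bias formulas, the contiguity theorem and the fold threshold for span adjustment are new.

## S2. Proofs

Throughout, $c_0$ and $C_0$ denote positive constants that may change between occurrences.

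### S2.1. Theorem 1

*Proof.* For a deterministic vector $w$ and matrix $M$, Assumption 2(a) and Chebyshev's inequality give
$$
w^\top\mathcal E=O_p(\|w\|),\qquad
\mathcal E^\top M\mathcal E=\operatorname{tr}(M)I_2+O_p(\|M\|_{\mathrm F}). \tag{6}
$$
Let $G=\Sigma_H+m_HI$ and $\widetilde S=(HF+H\mathcal E)G^{-1/2}$. Then $\|HFG^{-1/2}\|\le n^{1/2}$ and $\|G^{-1/2}\|\le m_H^{-1/2}$.

Apply (6) to $\widetilde S^\top\widetilde S/n$. The cross term is $O_p\{\|H\|/(nm_H)^{1/2}\}$. The quadratic term differs from its mean by $O_p\{\|H^\top H\|_{\mathrm F}/(nm_H)\}$. Both are $O_p(\|H\|/\|H\|_{\mathrm F})$, so $\widetilde S^\top\widetilde S/n=I+o_p(1)$.

Equation (6) also gives
$$
n^{-1}\widetilde S^\top\mathcal E=n^{-1}\operatorname{tr}(H)\,G^{-1/2}+O_p(n^{-1/2}),
$$
where the leading term has norm at most one. Since $(n^{-1}\operatorname{tr}H)^2=\rho_Hm_H$, we obtain $\mathcal E^\top P\mathcal E/n=\rho_Hm_HG^{-1}+o_p(1)$.

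Next, $\|(I-P)F\|\le\|F-S\|=o_p(n^{1/2})$ by Assumption 2(b). Therefore
$$
R=I-\rho_Hm_H(\Sigma_H+m_HI)^{-1}+o_p(1).
$$
The $(1,1)$ entry is at least $1-\rho_H+o_p(1)$, so (2) and (3) give the expansion.

For the bound, use $|\Sigma_{12}|\le(\Sigma_{11}\Sigma_{22})^{1/2}$ and
$$
\Sigma_{11}+(1-\rho)\Sigma_{22}\ge2\{(1-\rho)\Sigma_{11}\Sigma_{22}\}^{1/2}.
$$
If $g=cf$, then $\Sigma_H$ is a multiple of $(1,c)^\top(1,c)$, and the multiple is bounded away from zero. Substituting in (3) and using $m_H\to0$ proves the last claim. ∎

### S2.2. Theorem 2 and Corollary 1

*Proof.* We separate the signal from the proxy noise, and then treat bounded and large penalties in turn.

*Decomposition.* The matrix $H_\eta$ depends only on $XX^\top$. After rotating the proxies, we may write $X=(X_*,\Xi)$, where $X_*=C(\Lambda^\top\Lambda)^{1/2}+\Xi_*$ has $d$ columns. The matrix $\Xi$ is standard Gaussian and independent of $(X_*,W)$.

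Write $X_*=QL$ with $Q^\top Q=I_d$, and set $\widehat F=QQ^\top W$ and $E=W-\widehat F$. If $P_C$ projects onto the columns of $C$, then $\|QQ^\top-P_C\|=O_p(s^{-1/2})$. Hence
$$
\widehat F^\top\widehat F/n\overset p\to\Sigma,\qquad E^\top E/n\overset p\to I,\qquad Q^\top E=0. \tag{7}
$$

Let $N=\Xi\Xi^\top/n$ and $h_\eta(\lambda)=\lambda/(\lambda+\eta)$. Define
$$
H_0=h_\eta(N),\qquad A=I-H_0,\qquad \alpha=Q^\top AQ,\qquad J=n\eta(LL^\top)^{-1}.
$$
With probability tending to one, $\|J\|\le2\eta/s$ for all $\eta$. The Woodbury identity gives
$$
S=H_0W+AQ(J+\alpha)^{-1}Q^\top AW. \tag{8}
$$
Substituting $W=\widehat F+E$, and writing $D=W-S$, yields
$$
\begin{gathered}
S=\widehat F+H_0E+\Delta,\qquad D=AE-\Delta,\\
\Delta=AQ(J+\alpha)^{-1}(Q^\top AE-JQ^\top\widehat F).
\end{gathered} \tag{9}
$$

*Spectral constants.* We use the Marchenko–Pastur and Bai–Yin theorems (Bai & Silverstein, 2010). The spectral distribution of $N$ converges to a law $\mu$ with
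$$
\mu\{(\lambda+\eta)^{-1}\}=1/z_\eta,\qquad \mu(\lambda)=\kappa,\qquad \mu(\lambda^2)=\kappa(1+\kappa),
$$
where $\mu(\cdot)$ denotes integration. With probability tending to one, all eigenvalues of $N$ lie in a fixed compact set $\mathcal K$. We may take $\mathcal K=[c_0,C_0]$ if $\kappa>1$, $\{0\}\cup[c_0,C_0]$ if $\kappa<1$, and $[0,C_0]$ if $\kappa=1$.

Drop the subscript $\eta$. The root satisfies $z>(\kappa-1)_+$, so $\delta<1$, and $dz/d\eta=1/(1-\delta)$. Differentiating the first identity and using $\eta/z=1-(1+z)\delta$ gives
$$
l:=\mu\{(1-h)^2\}=\frac{\eta^2}{z^2(1-\delta)},\qquad
\mu\{h(1-h)\}=\frac{\eta\delta}{1-\delta},\qquad
\mu(h^2)=\delta+\frac{z^2\delta^2}{1-\delta}=m .
$$
Put $\phi_\eta=h/m^{1/2}$ and $\psi_\eta=(1-h)/l^{1/2}$. These identities show that $\mu(\phi_\eta\psi_\eta)^2=\rho_\eta$.

With $y=1/z$, we have $(1-\rho)/\rho=\{1+2y+(1-\kappa)y^2\}/\kappa$. This increases in $y$ because $z>\kappa-1$. Thus $\rho_\eta$ increases strictly from $(1-1/\kappa)_+$ to $\kappa/(1+\kappa)$.

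As maps into $C(\mathcal K)$, both $\phi_\eta$ and $\psi_\eta$ extend continuously to the endpoints of the path. Up to normalization, their limits are:

- $(\lambda,\,1)$ at $\eta=\infty$;
- $(1,\,1/\lambda)$ at $\eta=0$ when $\kappa>1$;
- $(1_{\lambda>0},\,1_{\lambda=0})$ at $\eta=0$ when $\kappa<1$.

These functions and their products therefore form relatively compact families, and $\inf_\eta\mu(\psi_\eta)>0$. For $\kappa=1$, the same is true away from $\eta=0$.

Apply Lemma 1 with $U=(Q,n^{-1/2}E)$. Uniformly in $\eta$, it gives $\alpha\succeq c_0l^{1/2}I$ with probability tending to one, while $\|A\|\le C_0l^{1/2}$. It also gives
$$
Q^\top AE=-Q^\top H_0E=o_p\big[\{n\min(l,m)\}^{1/2}\big]. \tag{10}
$$

*Bounded penalties.* For $\eta\le\bar\eta$, we have $\min(l,m)^{1/2}\ge c_0\eta$. Since $\|J\|\le2\eta/s$, equations (9) and (10) imply $\Delta=o_p[\{n\min(l,m)\}^{1/2}]$. Lemma 1 and (7) then give, uniformly,
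$$
\frac{D^\top D}{nl}=I+o_p(1),\qquad
\frac{S^\top S}{n}=\Sigma+mI+o_p(1),\qquad
\frac{S^\top D}{nl^{1/2}}=(\rho m)^{1/2}I+o_p(1).
$$
Here $m$ is bounded away from zero. Because $(I-P)W=(I-P)D$,
$$
R/l=I-\rho m(\Sigma+mI)^{-1}+o_p(1). \tag{11}
$$
As $1-\rho\ge1/(1+\kappa)$, the first claim follows from (2).

*Large penalties with $d=1$.* The convergence just proved also holds on $(0,\bar\eta_n]$ for some $\bar\eta_n\to\infty$. It remains to work uniformly over $\eta\ge\bar\eta_n$. There $\alpha\to1$, and both $\|H_0\|$ and $m^{1/2}$ are $O_p(1/\eta)$.

Let
$$
\gamma=(a,b)^\top,\qquad v=(-b,a)^\top/\|\gamma\|,\qquad q=X_*/\|X_*\|,\qquad \widehat\gamma=n^{-1/2}W^\top q .
$$
Then $\widehat\gamma\to\gamma$ in probability. Choose a unit vector $\widehat v\perp\widehat\gamma$ converging to $v$. With $t=\alpha/(J+\alpha)$, equations (9) and (10) become
$$
S=n^{1/2}\,t\,(q+JH_0q/\alpha)\,\widehat\gamma^\top+H_0E+o_p\{(nm)^{1/2}\}.
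$$
We have $J\|H_0\|=O_p(1/s)$ and $m^{1/2}/t=O_p(1/\eta+1/s)$. After rescaling, $S\widehat\gamma$ and $S\widehat v$ therefore equal
$$
q+o_p(1)\qquad\text{and}\qquad n^{-1/2}\phi_\eta(N)E\widehat v+o_p(1).
$$
By Lemma 1, these two vectors are asymptotically orthonormal. Their inner products with $n^{-1/2}W$ converge to $\gamma^\top$ and $\mu(\phi_\infty)v^\top=\rho_\infty^{1/2}v^\top$. Since $W^\top W/n\to\gamma\gamma^\top+I$,
$$
R=I-\rho_\infty vv^\top+o_p(1). \tag{12}
$$
The ratio in (2) converges to $\rho_\infty ab/\{a^2+(1-\rho_\infty)b^2\}$. This is also the limit of $\mathcal B(\rho_\eta,m_\eta,\Sigma)$, which proves the theorem.

For the corollary, substitute $\det\Sigma=0$ and $(1-\rho)m=\delta$ in (3). Monotonicity holds because $\rho_\eta$ increases and $\delta_\eta$ decreases. The endpoints follow from $z\to(\kappa-1)_+$ and $z\to\infty$. Uniform convergence covers data-dependent penalties. ∎

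**Lemma 1.** *Let $U$ be independent of $N$, with a fixed number of columns and $\|U\|=O_p(1)$. Then*
$$
U^\top\varphi(N)U-\mu(\varphi)U^\top U=o_p(1),
$$
*uniformly over $\varphi$ in any relatively compact subset of $C(\mathcal K)$. Suppose also that $p=\kappa n+O(1)$, and that $\varphi$ is a fixed polynomial of degree at most two in $\lambda$, or in $h_\eta$ for a fixed $\eta$. Then the error is $O_p(n^{-1/2})$.*

*Proof.* By polarization, it suffices to treat a unit vector $U$. The law of $N$ is orthogonally invariant, so we may take $U$ uniform on the sphere. Given $N$, the quadratic form has mean $n^{-1}\operatorname{tr}\varphi(N)$ and variance at most $2\|\varphi(N)\|^2/n$. The mean converges to $\mu(\varphi)$, and a finite net gives uniformity.

For the rate, let $\mu_n$ be the law $\mu$ at ratio $(p-d)/n$. Theorem 1.1 of Bai & Silverstein (2004) implies that $\operatorname{tr}\varphi(N)-n\mu_n(\varphi)=O_p(1)$ whenever $\varphi$ is analytic near $[0,(1+\kappa^{1/2})^2]$. The explicit integrals above are smooth in $\kappa$, so $\mu_n(\varphi)-\mu(\varphi)=O(1/n)$. ∎

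### S2.3. Proposition 1

*Proof.* Fix $\eta$ and a fold. Use the notation of S2.2 for the training sample, with its own size $n$ and limiting law $\mu$. The ridge coefficient matrix is $X^\top D/(n\eta)$.

Its first block $\beta$ satisfies
$$
X_*\beta=Q(J+\alpha)^{-1}Q^\top AW=\widehat F+o_p(n^{1/2}).
$$
Hence $(\Lambda^\top\Lambda)^{1/2}\beta\to(a,b)$ and $\beta\to0$ in probability. By (9) and Lemma 1, the second block has Gram matrix
$$
\frac{D^\top ND}{n\eta^2}\overset p\to\nu_\eta I,\qquad \nu_\eta=\mu\{\lambda/(\lambda+\eta)^2\}.
$$
The validation covariances therefore converge to those obtained with the score $(a,b)^\top C_i+\nu_\eta^{1/2}Z_i$, where $Z_i$ is an independent standard Gaussian vector.

Let $\sigma^2=1+\|a\|^2$. The covariances of this score with treatment and with the residualized outcome are
$$
c_T=(a,b)^\top a,\qquad c_R=(a,b)^\top\{b-a(a^\top b)/\sigma^2\}.
$$
Both are nonzero. For $c_R$, the vector in braces lies in the span of $a,b$, and it is nonzero because $I-aa^\top/\sigma^2$ is invertible.

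Up to a factor free of $\eta$, the square of (5) converges to
$$
c_T^\top(\Sigma+\nu_\eta I)^{-1}c_T\;\cdot\;c_R^\top(\Sigma-c_Tc_T^\top/\sigma^2+\nu_\eta I)^{-1}c_R .
$$
Both factors decrease strictly in $\nu_\eta$, and $\nu_\eta$ decreases strictly in $\eta$. The grid and the number of folds are finite, so the claim follows. ∎

### S2.4. Theorem 3

*Proof.* We construct the second model, reduce the span to a $2\times2$ statistic, and show that this statistic has the same negligible events in both models.

*The second model.* By (4), $\rho>\delta$ exactly when $z>1$. This holds for $\eta>(1-\kappa/2)_+$, so $0<\pi<1$. Keep the definition $W=(T,Y-\tau T)$ in both models, and set
$$
\Sigma'=\gamma\gamma^\top+\pi vv^\top,\qquad \Omega'=I-\pi vv^\top .
$$
In the second model, let $W_i=\Sigma'^{1/2}C_i'+e_i'$, where $C_i'\sim N(0,I_2)$ and $e_i'\sim N(0,\Omega')$ are independent. Let $X_i=\Lambda'C_i'+\xi_i$ with $\Lambda'^\top\Lambda'=sI_2$.

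Regressing $e_{i2}'$ on $e_{i1}'$ puts this model in the form (1), with effect $\tau+\Omega_{12}'/\Omega_{11}'=\tau'$. Its coefficient vectors are linearly independent because $\Sigma'$ is nonsingular. In both models, $W_i\sim N(0,V)$ with $V=\gamma\gamma^\top+I$.

*A common limit.* We claim that, in both models,
$$
R=R_0+O_p(n^{-1/2})\quad\text{for the same matrix }R_0,\qquad 0\prec R_0\prec V. \tag{13}
$$
Since $s\asymp n$, the limits in (7) and their analogs in the second model have errors $O_p(n^{-1/2})$.

First let $\eta$ be fixed. The rate in Lemma 1 gives $\Delta=O_p(1)$, so (11) has error $O_p(n^{-1/2})$. In the second model, apply the same argument to $W\Omega'^{-1/2}$. Both limits are diagonal in the basis $(\gamma/\|\gamma\|,v)$, and their first diagonal entries agree. The second entries are
$$
l(1-\rho)\qquad\text{and}\qquad l(1-\pi)\Big\{1-\frac{\rho m}{\pi/(1-\pi)+m}\Big\}.
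$$
The definitions give $\pi/(1-\pi)+m=\rho/(1-\rho)$. The latter entry is therefore $l(1-\pi)(1-\delta)=l(1-\rho)$. Finally, $l(1-\rho)I\preceq R_0\preceq lI\prec V$.

Now let $\eta_n\ge n^{1/2}$. Then $\phi_{\eta_n}-\phi_\infty=O(n^{-1/2})$ on $\mathcal K$ and $1/\eta_n+1/s=O(n^{-1/2})$. By the rate in Lemma 1, each relative error in the derivation of (12) is $O_p(n^{-1/2})$. This gives (13) in the first model, with $R_0=\Omega'$.

In the second model, set $M=(J+\alpha)^{-1}Q^\top AW$. This is a $2\times2$ matrix with $\|M^{-1}\|=O_p\{n^{-1/2}(1+\eta_n/s)\}$, because $\Sigma'$ is nonsingular. By (8),
$$
SM^{-1}=AQ+H_0WM^{-1}=Q+O_p(1/\eta_n+1/s).
$$
Thus $\|P-QQ^\top\|=O_p(n^{-1/2})$, and again $R=\Omega'+O_p(n^{-1/2})$. Since $V-\Omega'=\Sigma'\succ0$, claim (13) follows.

*A sufficient statistic.* The remaining argument applies to either model, with $\eta$ denoting the actual penalty. Condition on $W$, and choose an orthogonal matrix $O=O(W)$ such that
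$$
OW=\begin{pmatrix}(W^\top W)^{1/2}\\0\end{pmatrix}.
\qquad\text{Write}\quad
OX=\begin{pmatrix}Z^\top\\X_\perp\end{pmatrix},\quad Z\in\mathbb R^{p\times2}.
$$
Given $W$, the rows of $OX$ are independent and Gaussian, with covariance $\Gamma=I+\Lambda\operatorname{var}(C_i\mid W_i)\Lambda^\top$. The rows of $X_\perp$ have mean zero, and
$$
\mathbb E(Z\mid W)=\Lambda\operatorname{cov}(C_i,W_i)V^{-1}(W^\top W)^{1/2}.
$$
The matrix $\operatorname{var}(C_i\mid W_i)$ is fixed and positive definite, so $\|\Gamma^{-1/2}\Lambda\|\le C_0$. Consequently,
$$
\|\Gamma^{-1/2}\mathbb E(Z\mid W)\|_{\mathrm F}^2\le C_0\|W\|_{\mathrm F}^2. \tag{14}
$$

Let $M_\perp=(X_\perp^\top X_\perp+n\eta I)^{-1}$. We have
$$
(X^\top X+n\eta I)^{-1}Z=M_\perp Z(I+Z^\top M_\perp Z)^{-1}.
$$
Hence, almost surely, $OS$ has the same column space as
$$
\begin{pmatrix}I_2\\B\end{pmatrix},\qquad B=X_\perp M_\perp Z\,(Z^\top M_\perp Z)^{-1}. \tag{15}
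$$
Let $\Psi=B^\top B$. The conditional law of $B$ is invariant under left multiplication by orthogonal matrices. Given $(W,\Psi)$, it is therefore uniform on $\{B:B^\top B=\Psi\}$ in both models. It suffices to prove mutual contiguity for $(W,\Psi)$.

By (15),
$$
W^\top PW=(W^\top W)^{1/2}(I+\Psi)^{-1}(W^\top W)^{1/2}.
$$
Equation (13) then gives $\Psi=\Psi_0+O_p(n^{-1/2})$ in both models, where
$$
\Psi_0=V^{1/2}(V-R_0)^{-1}V^{1/2}-I\succ0 .
$$

*Contiguity.* Let $G=I+O(n^{-1/2})$ be deterministic and symmetric. Replacing $Z$ by $ZG^{-1}$ in (15) replaces $B$ by $BG$, and hence $\Psi$ by $G\Psi G$.

Given $W$, the $p$ rows of $\Gamma^{-1/2}Z$ are independent Gaussian vectors with covariance $I_2$. By (14) and the Gaussian formula, the Kullback–Leibler divergence between the laws of $(W,Z,X_\perp)$ and $(W,ZG^{-1},X_\perp)$, in either direction, is at most
$$
C_0\,(p+\mathbb E\|W\|_{\mathrm F}^2)\,\|G-I\|^2=O(1).
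$$
Bounded divergence implies contiguity, since every event $\mathcal A$ satisfies
$$
\mathbb P_1(\mathcal A)\log\{1/\mathbb P_2(\mathcal A)\}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_2)+\log2 .
$$
Thus each model satisfies the hypotheses of Lemma 2. The criterion in that lemma involves only $\Psi_0$ and the law of $W$, which the two models share. This proves (a).

*Calibration.* At $\eta=n^{1/2}$, each of $H_0E$, $\Delta$ and $\widehat F-\mathbb E(W\mid C)$ is $O_p(1)$, where $C$ is the latent state of the model considered. By (9), $S=\mathbb E(W\mid C)+O_p(1)$. It follows that $D^\top D/n$ is within $O_p(n^{-1/2})$ of $I$ in the first model and of $\Omega'$ in the second. This proves (b). ∎

Identify symmetric $2\times2$ matrices with $\mathbb R^3$. Let $|\cdot|$ denote Lebesgue measure and $\mathbb B_r$ the closed ball of radius $r$ about zero.

**Lemma 2.** *Suppose $x_n=n^{1/2}(\Psi-\Psi_0)=O_p(1)$ with $\Psi_0\succ0$. Suppose also that $(W,\Psi)$ and $(W,G\Psi G)$ have mutually contiguous laws for every deterministic symmetric sequence $G=I+O(n^{-1/2})$. Then, for jointly measurable sets $\mathcal A_n(W)$,*
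$$
\mathbb P\{x_n\in\mathcal A_n(W)\}\to0
\quad\Longleftrightarrow\quad
\mathbb E|\mathcal A_n(W)\cap\mathbb B_r|\to0\ \text{ for every }r .
$$

*Proof.* Write $G=I+n^{-1/2}\Theta$ and $\theta=\Theta\Psi_0+\Psi_0\Theta$. The map $\Theta\mapsto\theta$ is a linear bijection because $\Psi_0\succ0$. In the local coordinate $x$, the transformation $\Psi\mapsto G\Psi G$ is
$$
\Phi_n(\theta,x)=x+\theta+O(n^{-1/2}).
$$
The error and its derivatives are uniformly small on bounded sets.

Fix $k$ and $M$. For large $n$ and $x\in\mathbb B_k$, the map $\theta\mapsto\Phi_n(\theta,x)$ is injective on $\mathbb B_M$, with Jacobian in $[1/2,2]$. If $M>k+1$, its image contains $\mathbb B_{M-k-1}$ by the contraction mapping theorem.

Suppose the left-hand condition holds, and take $M=r+k+1$. Contiguity and dominated convergence give
$$
\int_{\mathbb B_M}\mathbb P\{\Phi_n(\theta,x_n)\in\mathcal A_n(W)\}\,d\theta\to0 .
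$$
By Fubini's theorem and a change of variables, this integral is at least
$$
\tfrac12\,\mathbb E\big\{|\mathcal A_n(W)\cap\mathbb B_r|\,1(x_n\in\mathbb B_k)\big\}.
$$
Hence $\mathbb E|\mathcal A_n(W)\cap\mathbb B_r|\le o(1)+|\mathbb B_r|\,\mathbb P(x_n\notin\mathbb B_k)$. Letting $k\to\infty$ proves the right-hand condition.

Conversely, tightness allows us to assume $\mathcal A_n(W)\subset\mathbb B_r$. For large $n$, the conditions $\theta\in\mathbb B_1$ and $\Phi_n(\theta,x)\in\mathbb B_r$ force $x\in\mathbb B_{r+2}$, as is seen by inverting $\Psi\mapsto G\Psi G$. A change of variables gives
$$
\int_{\mathbb B_1}\mathbb P\{\Phi_n(\theta,x_n)\in\mathcal A_n(W)\}\,d\theta\le2\,\mathbb E|\mathcal A_n(W)|\to0 .
$$
The integrand therefore tends to zero along some deterministic sequence $\theta_n\in\mathbb B_1$. Contiguity gives the left-hand condition. ∎

**Lemma 3.** *Suppose Assumption 3 holds, with a constant penalty or $\eta_n\ge n^{1/2}$. Regress $Y_i$ on $(1,T_i,S_i,T_iS_i)$ and average the fitted treatment slopes. This estimator has the same probability limit as $\widehat\tau_\eta$.*

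*Proof.* The estimator is basis invariant. The proof of (13) gives $R\to R_0$ with $0\prec R_0\prec V$ for any such penalty, so we may use the basis $PW$. The Gram matrix $M$ of $(W,PW)$ then has a nonsingular limit after division by $n$.

The law of $(W,PW)$ is invariant under left multiplication by orthogonal matrices. It therefore equals the law of $Z(Z^\top Z)^{-1/2}M^{1/2}$, where $Z$ is an independent standard Gaussian $n\times4$ matrix. All empirical moments of the rows thus converge to those of a nondegenerate centered Gaussian vector. For that vector the regression function is linear, so the intercept and interaction coefficients vanish. ∎

### S2.5. Theorem 4

*Proof of (a).* Let $\zeta=(\zeta_f,\zeta_g)=F-(\widehat f,\widehat\ell-\tau\widehat f)$. Then $(I-P)W=(I-P)(\mathcal E+\zeta)$, so
$$
nR=(\mathcal E+\zeta)^\top(\mathcal E+\zeta)-(\mathcal E+\zeta)^\top P(\mathcal E+\zeta). \tag{16}
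$$
Let $P_j$ project onto the two scores restricted to fold $j$, so that $P\preceq\sum_jP_j$. Condition on all baseline variables and on the other folds. Then $P_j$ and the fold-$j$ rows of $\zeta$ are fixed, while the fold-$j$ errors are independent and centered.

Summing over folds gives $\mathbb E\|P\mathcal E\|_{\mathrm F}^2\le C_0K$. The same conditioning and the Cauchy–Schwarz inequality give
$$
\mathbb E\|\mathcal E^\top\zeta_f\|\le C_0(Kn)^{1/2}r_f,\qquad
\mathbb E\|\mathcal E^\top\zeta_g\|\le C_0(Kn)^{1/2}r_g .
$$
Also $\zeta_f=O_p(n^{1/2}r_f)$ and $\zeta_g=O_p(n^{1/2}r_g)$. These bounds hold for every $K\le n$. Substitution in (16) yields
$$
nR_{12}=u^\top\varepsilon+O_p\{(K^{1/2}+n^{1/2}r_f)(K^{1/2}+n^{1/2}r_g)\}.
$$
Under the conditions of (a), it also yields $R_{11}=1+o_p(1)$. This proves (a).

*Proof of (b).* Let $n_0=n/K$. We first bound the score errors. Given $X_i$, the prediction of $W_i$ has mean $(X_i^\top\Lambda/s)\gamma$, and $X_i^\top\Lambda/s-C_i$ has variance $1/s$. By Gaussian moment bounds, the expected conditional variance of the prediction is at most
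$$
\frac{C_0\operatorname{tr}\{\operatorname{var}(X_i)^2\}}{s^2(n-n_0)}
\le\frac{C_0\{(1+s)^2+p\}}{s^2n}=O(1/n).
$$
Thus $r_f,r_g=O(n^{-1/2})$. The bounds in part (a) reduce (16) to
$$
nR=\mathcal E^\top\mathcal E-\mathcal E^\top P\mathcal E+O_p(K^{1/2}). \tag{17}
$$

We next describe the smoother. Use the rotation in S2.2, and let $x=X_*/(1+s)^{1/2}$, a standard Gaussian vector with fold subvectors $x_{(j)}$. Let $B_0$ be block diagonal with blocks $x_{(j)}x_{(j)}^\top$. Let $N_0$ be $\Xi\Xi^\top/(1+s)$ with its diagonal blocks set to zero. The scores span the columns of
$$
(xx^\top+L_0)W,\qquad L_0=N_0-B_0,
$$
and $(L_0,C)$ is independent of $\mathcal E$.

The sum $\|B_0\|_{\mathrm F}^2=\sum_j\|x_{(j)}\|^4$ has mean $n(n_0+2)$ and relative variance $O(1/K)$. The sum $\|N_0\|_{\mathrm F}^2$ has mean $n(n-n_0)(p-1)/(1+s)^2\sim n\omega$. Its relative variance is $O(1/n)$, because terms with disjoint index pairs are independent. The two matrices have disjoint supports, so
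$$
\operatorname{tr}L_0=-n\{1+o_p(1)\},\qquad
\|L_0\|_{\mathrm F}^2=\frac n\varrho\{1+o_p(1)\},\qquad \frac n\varrho\asymp Kn_0^2. \tag{18}
$$

Chi-squared moment bounds give $\max_j\|x_{(j)}\|^2=O_p(n_0K^{1/4})$ and $\mathbb E\|B_0(C,W)\|_{\mathrm F}^2=O(Kn_0^3)$. Also $\|N_0\|\le2\|\Xi\|^2/s=O_p(1)$. Therefore
$$
\|L_0\|=o_p(\|L_0\|_{\mathrm F}),\qquad L_0(C,W)=O_p(n_0n^{1/2}). \tag{19}
$$

Now choose a unit vector $\widehat v\perp W^\top x$ with $\widehat v=v+O_p(n^{-1/2})$. Since $Wv=\mathcal Ev$, the span contains
$$
y=L_0W\widehat v=L_0\mathcal Ev+L_0W(\widehat v-v).
$$
The last term is $O_p(n_0)=o_p(\|L_0\|_{\mathrm F})$. Equations (6), (18) and (19) thus give $\|y\|^2=(n/\varrho)\{1+o_p(1)\}$.

The same equations give $\mathcal E^\top L_0\mathcal E=-n\{I+o_p(1)\}$ and $\mathcal E^\top L_0C=O_p(n_0n^{1/2})$. Hence
$$
\mathcal E^\top y=-n\{v+o_p(1)\}+O_p(n_0+n^{1/2})=-n\{v+o_p(1)\},
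\qquad C^\top y=O_p(n_0n^{1/2}).
$$

The span also contains $\widehat f=aC+O_p(1)$. The cosine between $\widehat f$ and $y$ is $O_p(K^{-1/2})$, and $\mathcal E^\top\widehat f/\|\widehat f\|=O_p(1)$. Since $n\varrho\asymp K\to\infty$, it follows that
$$
\mathcal E^\top P\mathcal E=n\varrho\,\{vv^\top+o_p(1)\}.
$$
Substituting in (17) and (2),
$$
\widehat\tau^{(K)}-\tau=\frac{n^{-1}u^\top\varepsilon-\varrho\{v_1v_2+o_p(1)\}}{1-\varrho v_1^2+o_p(1)}.
$$
Here $-v_1v_2=ab/(a^2+b^2)\neq0$, $v_1^2=b^2/(a^2+b^2)$ and $\varrho\le1/3$. This gives the stated expansion. If $K/n^{1/2}\to k$, then $n^{1/2}\varrho\to k$, and the normal limit follows from the central limit theorem for $n^{-1/2}u^\top\varepsilon$. ∎
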